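# Network Coding and the Number of Classes in Generalized Latent Class Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A latent class model can account for local dependence by adding classes or by adding links between manifest variables. Without links, $\prod_v|Y_v|/\max_v|Y_v|$ classes represent every distribution, and this bound underlies the star adjustment used to prune dominated models. In this paper, we find the corresponding bound when the links form an arbitrary directed acyclic graph $G$. The largest cardinality is replaced by a flow capacity of $G$. For a fixed number of manifest variables with arbitrary cardinalities, the bound is tight up to a polylogarithmic factor in the size of the joint table. Below it by such a factor, some distribution is at total variation distance almost one from the whole model.

For a fixed graph on $n$ variables with $q\to\infty$ states each, the answer is $q^{n-\tau(G)+o(1)}$, where $\tau(G)$ is defined by disjoint paths. The class label attaining it is the syndrome of a linear network code. We also determine, within factors linear in $n$, how many classes give the model full dimension. The two thresholds can be as far apart as $\Theta(q)$ and $q^{n/2-1+o(1)}$. Computing $\tau(G)$ is NP-hard in general and polynomial for bounded in-degree.

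## 1 Introduction

Latent class (LC) models describe categorical data as a mixture of classes, within each of which the manifest variables are independent. When this assumption fails, one remedy is to use more classes. Another is to link the manifest variables directly (Hagenaars 1988). The generalized latent class (GLC) models of Chen, Hua and Liu allow these links to form any directed acyclic graph (DAG). Mixtures of trees (Meilă and Jordan 2000) and of DAG models (Thiesson *et al.* 1998) also let the links vary between classes.

Chen, Hua and Liu prune their search space by removing dominated models. Their rule for reducing the number of classes, *star adjustment*, applies only when there are no links among the children of the class variable. It rests on the bound $\prod_v|Y_v|/\max_v|Y_v|$ (Kočka and Zhang 2002; Zhang 2004). For $n$ variables with $q$ states this is $q^{n-1}$, which is optimal (Montúfar 2013). The rule thus leaves out the feature that distinguishes GLC models.

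The ***key question*** is how many classes a given set of links can replace. Two elementary bounds are available. Conditioning on all variables outside a largest clique, of size $\omega$, shows that $q^{n-\omega}$ classes suffice. This is an instance of the sample space decompositions of Montúfar (2013). Counting parameters shows that $q^{n-\Delta-1}/n$ classes are necessary, where $\Delta$ is the largest in-degree. These exponents agree for decomposable models, whose mixtures have been studied algebraically by Alexandr *et al.* (2024). For general DAGs, each can be wrong by an arbitrarily large amount. Carathéodory bounds on latent cardinality (Rosset *et al.* 2018) make no use of the links. To our knowledge, the exponent for general DAGs has not been determined before.

The ***main contribution*** of this paper is to determine it for every fixed DAG, also when the cardinalities are unequal. The answer comes from network coding (Ahlswede *et al.* 2000). Within a class, some manifest variables can serve as relays, carrying information between variables that are not linked. We show that arranging the relays as a linear code is optimal up to a polylogarithmic factor. A single distribution gives the lower bound for all DAGs at once, even if each class chooses its own DAG and only a rough fit is required.

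We then show that a GLC model can run out of degrees of freedom long before it can fit every distribution.

## 2 Generalized Latent Class Models

In this section, we fix notation and define the two thresholds to be studied.

### 2.1 Basics of Bayesian networks

The manifest variables are $Y_v$, $v\in V$, with $|V|=n$ and cardinalities $q_v\ge2$. For $S\subseteq V$, let $\Omega_S$ be the set of configurations of $Y_S$, and let $N_S=|\Omega_S|$. We write $\Omega=\Omega_V$ and $N=N_V$. The symbol $\log$ denotes the logarithm to base 2.

Let $G$ be a DAG on $V$. The parents of $v$ are $Pa(v)$, and its family is $Fa(v)=Pa(v)\cup\{v\}$. A set is *ancestral* if it contains the parents of all its members. Given a topological order, $Y_{<v}$ denotes the variables preceding $v$.

A distribution $Q$ is *$G$-Markov* if it is a product of conditional probability distributions (CPDs) $Q(y_v\mid y_{Pa(v)})$. Equivalently, each $Y_v$ is independent of $Y_{<v}$ given $Y_{Pa(v)}$. Zero probabilities are allowed.

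### 2.2 Mixture structure of GLC models

A GLC model consists of a rooted tree of latent nodes, a DAG $G$ of manifest nodes, and links from latent to manifest nodes. Given all latent variables, its manifest distribution is $G$-Markov. Hence a GLC model with $k$ joint latent states represents a subset of

$$\mathrm{Mix}_k(G)=\Big\{\sum_{l=1}^k w_lQ_l:\ w_l\ge0,\ \sum_l w_l=1,\ \text{each } Q_l\text{ is $G$-Markov}\Big\}.$$

The model with one $k$-state class variable pointing to every manifest node represents all of $\mathrm{Mix}_k(G)$.

### 2.3 Measures of expressive power

The ***saturation number*** $\kappa(G)$ is the least $k$ for which $\mathrm{Mix}_k(G)$ contains every distribution on $\Omega$. By Section 2.2, it is also the least number of joint latent states in any GLC model with manifest graph $G$ that represents every distribution.

The ***full-dimension number*** $\kappa_0(G)$ is the least $k$ for which $\mathrm{Mix}_k(G)$ has nonempty interior in the probability simplex. From this point on, the effective dimension (Geiger *et al.* 1996) is $N-1$, and no residual degrees of freedom remain. Clearly $\kappa_0(G)\le\kappa(G)$.

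We measure fit by the total variation distance $\max_{E\subseteq\Omega}|P(E)-Q(E)|$.

## 3 Capacity and Regularization

We first define the capacity of a DAG and state the main theorem. We then prove its upper and lower bounds. Finally, we determine the full-dimension number.

### 3.1 Capacity of a DAG

A set $Z\subseteq V\setminus\{v\}$ *cuts $u$ from $v$* if every directed path from $u$ to $v$ contains a node of $Z$. This includes the cases where $u\in Z$ and where there is no such path. For node weights $c_v$, write $c(Z)=\sum_{v\in Z}c_v$.

**Definition 3.1** A *rate assignment* for weights $c$ consists of nodes $f_1,\dots,f_m$, each a proper ancestor of the next, and rates $0\le r_i\le c_{f_i}$ such that

$$\sum_{i<j:\ Z\text{ cuts }f_i\text{ from }f_j} r_i\ \le\ c(Z)\qquad\text{for all $j$ and all }Z\subseteq V\setminus\{f_j\}.\tag{1}$$

The *capacity* $\mathrm{Cap}(G)$ is the maximum of $2^{r_1+\dots+r_m}$ over all rate assignments for the weights $c_v=\log q_v$.

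Intuitively, $f_i$ generates $r_i$ bits, and each $f_j$ must be able to receive all bits generated before it. If $G$ has no links, then $m=1$ and $\mathrm{Cap}(G)=\max_vq_v$.

**Definition 3.2** A set of nodes is *linked* if it can be ordered as $f_1,\dots,f_m$ so that, for every $j$, there are directed paths from $f_1,\dots,f_{j-1}$ to $f_j$ that pairwise share only $f_j$. Let $\tau(G)$ be the largest size of a linked set.

Paths to different nodes $f_j$ may intersect freely. Every clique is linked, and the paths into $f_m$ use distinct parents. Thus $\omega\le\tau(G)\le\Delta+1$.

**Lemma 3.3** Let $r$ be a rate assignment for positive integer weights $d$. There is an integer rate assignment $t$ on the same nodes with $\sum_it_i\ge\sum_ir_i$. Moreover, for each $j$ there is a family of directed paths ending at $f_j$, with $t_i$ paths starting at $f_i$ for each $i<j$, such that each node $w\ne f_j$ lies on at most $d_w$ of them.

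**Proof:** Put $R_j=r_1+\dots+r_j$, with $R_0=0$, and $t_j=\lceil R_j\rceil-\lceil R_{j-1}\rceil\ge0$. Then $\sum_it_i=\lceil R_m\rceil$. For every interval $I$ of indices,

$$\sum_{i\in I}t_i\le\Big\lceil\sum_{i\in I}r_i\Big\rceil.\tag{2}$$

In particular, $t_j\le d_{f_j}$.

We prove (1) for $t$ by induction on $j$. If $Z$ cuts all of $f_1,\dots,f_{j-1}$ from $f_j$, it follows from (2). Otherwise, let $h<j$ be the largest index such that $Z$ does not cut $f_h$ from $f_j$. Then $f_h\notin Z$. Split $Z$ into the nodes $Z^-$ before $f_h$ and the nodes $Z^+$ after $f_h$ in a topological order.

The set $Z^+$ cuts each of $f_{h+1},\dots,f_{j-1}$ from $f_j$. By (1) for $r$ and by (2), their $t$-rates sum to at most $d(Z^+)$.

Now let $i<h$, and suppose $Z$ cuts $f_i$ from $f_j$. Then $Z^-$ cuts $f_i$ from $f_h$, since otherwise we could go from $f_i$ to $f_h$ and on to $f_j$ while avoiding $Z$. By induction, the $t$-rates of these nodes sum to at most $d(Z^-)$. Adding the two bounds proves (1).

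To obtain the paths, join a new source to each $f_i$, $i<j$, by an arc of capacity $t_i$. Give each node $w\ne f_j$ capacity $d_w$. A cut that removes the nodes $Z$ must also remove the source arc of every $f_i$ that $Z$ does not cut from $f_j$. By (1), its capacity is at least $\sum_{i<j}t_i$. The integral max-flow min-cut theorem gives the paths. ■

When all weights equal 1, the nodes with $t_i=1$ form a linked set. Conversely, a linked set with unit rates satisfies (1), because $Z$ must meet a different path for each node it cuts off. Therefore

$$\mathrm{Cap}(G)=q^{\tau(G)}\qquad\text{when all cardinalities equal }q.\tag{3}$$

### 3.2 Capacity and saturation condition

Our main theorem says that $N/\mathrm{Cap}(G)$ takes the place of $N/\max_vq_v$.

**Theorem 3.4**

(a) For every DAG $G$ and all cardinalities,
$$\kappa(G)\le(2n)^n\,N/\mathrm{Cap}(G).$$
If all cardinalities equal a prime power $q\ge n$, then $\kappa(G)\le q^{n-\tau(G)}$.

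(b) For every $n$ and $0<\varepsilon<1$ there is a constant $C=C(n,\varepsilon)$ with the following property. For any cardinalities, there is a distribution $P^*$ on $\Omega$ such that, whenever DAGs $G_1,\dots,G_k$ on $V$ satisfy
$$\sum_{l=1}^k\mathrm{Cap}(G_l)\le\frac{N}{C(\log N)^{n^2}},$$
every mixture of distributions $Q_1,\dots,Q_k$, with $Q_l$ being $G_l$-Markov, is at total variation distance at least $1-\varepsilon$ from $P^*$.

Taking every $G_l=G$ gives

$$\frac{1}{C(\log N)^{n^2}}\cdot\frac{N}{\mathrm{Cap}(G)}\ \le\ \kappa(G)\ \le\ (2n)^n\cdot\frac{N}{\mathrm{Cap}(G)}.$$

For fixed $G$ and equal cardinalities $q\to\infty$, this and (3) give $\kappa(G)=q^{n-\tau(G)+o(1)}$.

### 3.3 Regularization (Proof of Theorem 3.4a)

We partition $\Omega$ into sets on each of which *every* distribution is $G$-Markov. The existence of the code below follows the algebraic proof of the linear multicast theorem (Li *et al.* 2003; Koetter and Médard 2003). Recording the difference between each symbol and its local encoding is a device also used to reduce network coding to index coding (El Rouayheb *et al.* 2010; Effros *et al.* 2015).

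**Lemma 3.5** Let $p\ge n$ be a prime power, and let $d_v$ be integers with $p^{d_v}\ge q_v$. If $t$ is an integer rate assignment for the weights $d$, then

$$\kappa(G)\le p^{\,d(V)-\sum_it_i}.$$

**Proof:** Embed the states of $Y_v$ in $\mathbb F_p^{d_v}$. Call the first $t_i$ coordinates of $f_i$ *message coordinates*. Call all other coordinates, at all nodes, *relay coordinates*. For matrices $A_v$ to be chosen, define the *syndrome* $b(y)$ by

$$b_v(y)=(\text{relay coordinates of }y_v)-A_v\,y_{Pa(v)}.\tag{4}$$

The syndrome takes at most $p^{d(V)-\sum_it_i}$ values. When it is fixed, $y_{<f_j}$ is an affine function of the messages of $f_1,\dots,f_{j-1}$. The linear part of this function does not depend on the syndrome. We will choose the matrices so that these messages can be recovered from $y_{Pa(f_j)}$, for all $j$ at once.

*One receiver.* Fix $j$ and take the paths of Lemma 3.3, whose rounding leaves an integer assignment unchanged. Give each path its own coordinate at each node it visits before $f_j$: a message coordinate at its start, and a relay coordinate elsewhere. This is possible because at most $d_w$ paths visit $w$, and exactly $t_i$ start at $f_i$.

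Consider the square matrix of the linear map from the messages of $f_1,\dots,f_{j-1}$ to the last coordinates of these paths. Those coordinates belong to parents of $f_j$. The determinant $D_j$ of this matrix is a polynomial in the entries of the $A_v$. If we copy coordinates along the paths and set all other entries to zero, the matrix is a permutation matrix. Hence $D_j\ne0$.

*All receivers.* Assemble the $A_v$ into one strictly triangular matrix $A$ indexed by all coordinates, with zero rows at the message coordinates. Then $D_j$ is a minor of $(I-A)^{-1}$. The entries of this inverse are sums over directed paths, and no path uses an entry $a$ of $A$ twice. So $(I-A)^{-1}=M+aM'$, where $M$ and $M'$ do not involve $a$, and $M'$ is the product of a column and a row of $M$. Since $M'$ has rank at most one, $D_j$ has degree at most one in $a$.

The nonzero polynomial $D_2\cdots D_m$ therefore has degree at most $n-1<p$ in each variable. It takes a nonzero value at some point over $\mathbb F_p$. Use this point to define the $A_v$.

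*The classes.* Let $P$ be any distribution on $\Omega$, and condition on a syndrome of positive probability. If $v$ is not one of the $f_j$, then (4) makes $Y_v$ a function of $Y_{Pa(v)}$. If $v=f_j$, then $Y_{<v}$ is a function of $Y_{Pa(v)}$. In both cases $Y_v$ is independent of $Y_{<v}$ given $Y_{Pa(v)}$. Thus $P=\sum_bP(b)P(\cdot\mid b)$ is a mixture of $G$-Markov distributions on $\Omega$. ■

To prove Theorem 3.4a, choose a prime power $p$ with $n\le p\le2n$, and set $d_v=\lceil\log_pq_v\rceil$. Then $p^{d(V)}\le(2n)^nN$. An optimal assignment in Definition 3.1, divided by $\log p$, is a rate assignment for $d$. Lemma 3.3 gives an integer assignment with $p^{\sum_it_i}\ge\mathrm{Cap}(G)$, and Lemma 3.5 gives the first bound. For the second, take $p=q$, $d_v=1$ and unit rates on a largest linked set. ■

### 3.4 Limits of regularization (Proof of Theorem 3.4b)

We choose a support that looks random on every subset of the variables. To stay inside it, each node of a class must either have few choices or know almost everything that precedes it. We then show that this alternative forces a rate assignment.

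Set

$$\rho=\frac{\varepsilon}{4n},\qquad\beta=\rho^{2^n},\qquad s=\Big\lceil\frac3\rho\ln\frac{4n2^nN}{\beta}\Big\rceil.$$

A nonnegative vector is *diffuse* if its entries are at most $1/s$ and their sum is at most 1. The next lemma uses the standard random construction of two-source extractors and the reduction to flat sources (Chor and Goldreich 1988).

**Lemma 3.6** There are sets $\Gamma_S\subseteq\Omega_S$, one for each nonempty $S\subseteq V$, such that:

(i) the set $\Omega^*=\{y: y_S\in\Gamma_S\text{ for all nonempty }S\}$ has at least $\beta N/2$ elements;

(ii) for $v\in S$ and diffuse vectors $\alpha$ on $\Omega_{S\setminus\{v\}}$ and $\alpha'$ on $\Omega_{\{v\}}$, we have $(\alpha\otimes\alpha')(\Gamma_S)\le2\rho$.

**Proof:** Include each element in each $\Gamma_S$ independently with probability $\rho$. The ratio $|\Omega^*|/N$ is at most 1 and has mean at least $\beta$. Thus (i) holds with probability at least $\beta/2$.

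Fix $v\in S$ and nonempty sets $B\subseteq\Omega_{S\setminus\{v\}}$ and $B'\subseteq\Omega_{\{v\}}$ of size at most $s$. By the Chernoff bound,

$$\Pr\big(|\Gamma_S\cap(B\times B')|>2\rho s^2\big)\le e^{-\rho s^2/3}.$$

There are at most $n2^nN^s$ choices of $(S,v,B,B')$. The probability that any of these events occurs is at most $n2^n(Ne^{-\rho s/3})^s\le\beta/4$. We can therefore fix sets for which (i) holds and none of the events occurs.

The diffuse vectors form a polytope with vertices $\mathbf 1_B/s$, $|B|\le s$. Hence (ii) follows by bilinearity. ■

Let $Q$ be $G$-Markov for some DAG $G$, and fix a topological order of $G$. At a configuration $y$ with $Q(y)>0$, call a node $v$

- ***forced*** if $Q(y_v\mid y_{Pa(v)})>1/s$;
- ***informed*** if $Q(y_{<v}\mid y_{Pa(v)})>1/s$.

Let $R(Q)$ be the set of such configurations at which every node is forced or informed.

**Lemma 3.7** We have $Q(\Omega^*\setminus R(Q))\le\varepsilon/2$ and $|R(Q)|\le2^ns^{n^2}\mathrm{Cap}(G)$.

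**Proof:** Fix $v$, and let $S$ consist of $v$ and its predecessors. Given a parent configuration, $Y_{<v}$ and $Y_v$ are independent. Replacing the entries larger than $1/s$ in their conditional distributions by zero leaves two diffuse vectors. By Lemma 3.6(ii), the probability that $Y_S\in\Gamma_S$ while $v$ is neither forced nor informed is at most $2\rho$. Summing over $v$ gives $Q(\Omega^*\setminus R(Q))\le2n\rho=\varepsilon/2$.

For the second claim, partition $R(Q)$ according to the set $F$ of nodes that are not forced. There are at most $2^n$ parts. Let $T$ be a nonempty part. For the rest of the proof, $Y$ is uniform on $T$ and $H$ denotes Shannon entropy. This distribution need not be $G$-Markov.

Put $\sigma=\log s$ and $h_v=H(Y_v\mid Y_{<v})$. A distribution has fewer than $s$ entries larger than $1/s$. Hence

$$H(Y_v\mid Y_{Pa(v)})\le\sigma\ \ (v\notin F),\qquad H(Y_{<v}\mid Y_{Pa(v)})\le\sigma\ \ (v\in F).\tag{5}$$

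Since $H(Y_v\mid Y_{Pa(v)})\le H(Y_{<v}\mid Y_{Pa(v)})+h_v$, in both cases

$$H(Y_v\mid Y_{Pa(v)})\le h_v+\sigma.\tag{6}$$

Fix $v\in F$ and $Z\subseteq V\setminus\{v\}$. Let $W$ be the set of nodes other than $v$ that $Z$ does not cut from $v$. These nodes precede $v$, and every parent of a node in $W\cup\{v\}$ lies in $W\cup Z$. Apply (5), then the chain rule in topological order, and then (6):

$$\begin{aligned}\sum_{u<v}h_u=H(Y_{<v})&\le\sigma+H(Y_{W\cup Z})\\&\le\sigma+c(Z)+\sum_{w\in W}H(Y_w\mid Y_{Pa(w)})\\&\le n\sigma+c(Z)+\sum_{w\in W}h_w,\end{aligned}$$

where $c_u=\log q_u$. Cancelling the last sum gives

$$\sum_{u<v:\ Z\text{ cuts }u\text{ from }v}h_u\le c(Z)+n\sigma.\tag{7}$$

Define $r_u=\max\{0,h_u-n\sigma\}\le c_u$. By (5), every node of positive rate belongs to $F$. Taking $Z=\emptyset$ in (7) shows that, of any two such nodes, the earlier is an ancestor of the later.

These nodes also satisfy (1). If the left side of (1) has any term, then passing from $h$ to $r$ has subtracted at least $n\sigma$ from the left side of (7). Therefore $\sum_ur_u\le\log\mathrm{Cap}(G)$, and

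$$\log|T|=\sum_uh_u\le\log\mathrm{Cap}(G)+n^2\sigma.$$

Summing $|T|$ over the parts proves the claim. ■

To prove Theorem 3.4b, let $P^*$ be uniform on $\Omega^*$. This choice does not depend on any DAG. Given $Q_1,\dots,Q_k$, put $E=\Omega^*\setminus\bigcup_lR(Q_l)$. By Lemma 3.7, every mixture of the $Q_l$ gives $E$ probability at most $\varepsilon/2$, while

$$P^*(E)\ge1-\frac{2^{n+1}s^{n^2}}{\beta N}\sum_l\mathrm{Cap}(G_l).$$

Here $s$ is at most $\log N$ times a constant depending only on $n$ and $\varepsilon$. For a sufficiently large $C(n,\varepsilon)$, the hypothesis gives $P^*(E)\ge1-\varepsilon/2$. The two probabilities differ by at least $1-\varepsilon$. ■

### 3.5 Number of classes for full dimension

The full-dimension number is governed by a different quantity. Define

$$g(G)=\max_{W\ne\emptyset\text{ ancestral}}\ \frac{N_W}{\max_{v\in W}N_{Fa(v)}}.$$

**Theorem 3.8** For every DAG $G$ and all cardinalities, $g(G)/n\le\kappa_0(G)\le2n\,g(G)$.

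**Proof:** Write $g=g(G)$. Suppose $\mathrm{Mix}_k(G)$ has nonempty interior, and let $W\neq\emptyset$ be ancestral. The marginals on $W$ then also have nonempty interior. They belong to $\mathrm{Mix}_k(G[W])$, which is a polynomial image of a parameter space of dimension

$$k-1+k\sum_{v\in W}(q_v-1)N_{Pa(v)}\le kn\max_{v\in W}N_{Fa(v)}-1.$$

This must be at least $N_W-1$, which proves the lower bound.

For the upper bound, call a convex set of Markov distributions a *cell*. Its *directions* are the linear combinations of differences between its members. We show by induction on $|W|$ that, for each ancestral $W$, there are at most $2|W|g$ cells for $G[W]$ whose directions span all real tables on $\Omega_W$ with sum zero. The case $W=\emptyset$ is immediate.

Choose $v\in W$ maximizing $N_{Fa(v)}$. Let $D$ be the set of its proper descendants in $W$, and let $U=W\setminus(D\cup\{v\})$. Then $U$ is ancestral and contains $Pa(v)$. Number the states of each variable from 0. We use three types of cells. In the first two, the parents of $v$ are independent and uniform, and only the CPD of $v$ varies.

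*Type 1.* Fix a configuration of $W\setminus Fa(v)$, and let the CPD of $v$ be arbitrary. There are $N_W/N_{Fa(v)}\le g$ such cells. Their directions span all tables whose sum over $y_v$ vanishes.

*Type 2.* Fix a configuration $a$ of $U\setminus Pa(v)$ and a nonzero configuration $b$ of $D$. Let $u$ be the last node, in topological order, with $b_u\ne0$. Choose a directed path from $v$ to $u$. Its nodes after $v$ lie in $D$. Choose $b'$ differing from $b$ exactly at those nodes, with $b'_u=0$.

Let $Y_v$ have an arbitrary CPD supported on $\{0,1\}$. Keep the nodes of $D$ off the path constant, and let each node on the path read from its predecessor which of the two cases occurred. In this way $Y_D=b$ when $Y_v=0$, and $Y_D=b'$ when $Y_v=1$.

After summing over $y_v$, the directions of this cell include $\delta_{y_U}\otimes(\delta_b-\delta_{b'})$ for every $y_U$ extending $a$, where $\delta$ denotes a point mass. Repeating $b\mapsto b'$ leads to the zero configuration, since the last nonzero position moves earlier at each step. Hence these summed directions span all tables on $\Omega_{U\cup D}$ with zero marginal on $U$. There are at most $N_{U\setminus Pa(v)}N_D=N_W/N_{Fa(v)}\le g$ such cells.

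*Type 3.* Take the cells given by induction for $U$, with all other variables constant.

Types 1 and 2 together span all tables on $\Omega_W$ with zero marginal on $U$. Type 3 supplies every marginal on $U$ with sum zero. There are at most $2g+2|U|g\le2|W|g$ cells, which completes the induction.

For $W=V$, form equal-weight mixtures with one class from each cell. They form a convex set whose directions are all tables with sum zero. This set has nonempty interior in the simplex. ■

## 4 Capacity-Based Regularization

Let $X$ be a latent root in any Bayesian network. Suppose that every parent of a child of $X$ is either $X$ or another child of $X$. The following operation extends star adjustment to the case where the children are linked.

**Algorithm 1** Star adjustment with links

```
1: Let G be the DAG on the children of X, and P their joint distribution
2: Choose an integer rate assignment and matrices A_v as in Section 3.3
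3: Let B be the set of syndromes of positive probability under P
4: if |X| > |B| then
5:     Give X the state set B and the probabilities P(b)
6:     Set the CPD of each child v to P(y_v | y_Pa(v), b)
7: end if
```

By the proof of Lemma 3.5, the joint distribution of the children is unchanged. No other CPD involves $X$, so the manifest distribution is unchanged as well. Whenever the adjustment is made, the number of parameters decreases. The new network therefore dominates the old one in the sense of Chen, Hua and Liu.

For equal cardinalities, finding the best exponent amounts to computing $\tau(G)$.

**Theorem 4.1** Given $G$ and $m$, deciding whether $\tau(G)\ge m$ is NP-complete. For bounded in-degree, $\tau(G)$ can be computed in polynomial time.

**Proof:** A set can be tested for being linked by sorting it topologically and solving one flow problem per member. This gives membership in NP. It also gives the second claim, since $\tau(G)\le\Delta+1$.

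For hardness, we reduce from the NP-complete multicolored clique problem (Fellows *et al.* 2009). Its input is an undirected graph with vertex classes $V_1,\dots,V_k$. It asks for a clique with one vertex in each class. Build a DAG as follows.

- For each vertex $u$, create a *block* $B_u$, a complete DAG on $k$ nodes.
- For $u\in V_j$ and $i<j$, create a set $E_{i,u}$ of $k$ *gates*. The children of each gate are all nodes of $B_u$. Its parents are all nodes of the blocks $B_w$ with $w\in V_i$ adjacent to $u$.

We claim that $\tau(G)\ge k^2$ if and only if the clique exists.

If $u_1,\dots,u_k$ is such a clique, the union of its blocks is linked. A node of $B_{u_j}$ is reached directly from the earlier nodes of its block. It is reached from the nodes of $B_{u_i}$, $i<j$, through distinct gates of $E_{i,u_j}$.

Conversely, let $F$ be linked with $|F|\ge k^2$. Its members lie on one directed path. Such a path visits at most one block per class, in increasing order of class, and at most $k-1$ gates. Hence $F$ meets $k$ blocks $B_{u_1},\dots,B_{u_k}$, with $u_i\in V_i$, and omits at most $k-1$ of their nodes.

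Suppose $u_i$ and $u_j$ are not adjacent, with $i<j$, and choose $f\in F\cap B_{u_j}$. Any path from $B_{u_i}\cup\dots\cup B_{u_{j-1}}$ to $f$ must use a gate of $E_{h,u_j}$ with $i<h<j$. There are only $(j-i-1)k$ such gates. So $F$ omits at least $k$ nodes of these $j-i$ blocks, a contradiction. ■

**Remarks.** a) The syndrome depends only on the graph and the cardinalities, so it can be reused for every parameter value.

b) For equal cardinalities and $\tau(G)=\Delta+1$, Theorem 3.8 removes the polylogarithmic gap. It gives $\kappa(G)=\Theta(q^{n-\tau(G)})$ for fixed $G$.

c) The results also apply to binary items arranged in groups. Suppose each group is completely linked, and each link of $G$ is replaced by all links between the two groups. A group of $b$ items is then equivalent to one variable with $2^b$ states. For a fixed number of groups and $L$ items in total, Theorem 3.4 gives $\log\kappa=L-\log\mathrm{Cap}(G)+O(\log L)$.

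## 5 Examples

In this section, every variable has $q$ states. Asymptotic statements keep the graph fixed and let $q\to\infty$.

**Example 1: Polytrees**

A linked triple gives two different directed paths from $f_1$ to $f_3$, one through $f_2$ and one avoiding it. Thus every polytree with at least one link has $\tau=2$ and $\kappa=q^{n-2+o(1)}$. Large parent sets add many parameters but do not improve the exponent. By Theorem 3.4b, neither does choosing a different polytree for each class.

**Example 2: The diamond**

Take the links $A\to B$, $A\to C$, $B\to D$ and $C\to D$. The largest clique has two nodes, so conditioning gives $q^2$ classes. However, $\{A,B,D\}$ is linked.

Use the class label $C-A\bmod q$. Within a class, $C$ is a function of $A$, and the parents of $D$ determine $A$, $B$ and $C$. Hence $q$ classes suffice for every $q$. They are also necessary: if $A$ is constant and $B=C$ is uniform, then $B$ and $C$ are independent within each class and must be constant there. So $\kappa=q$ exactly. In particular, two classes and these four links fit every table on four binary variables.

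**Example 3: Subdivided complete graphs**

Take a complete DAG on $t\ge2$ nodes and insert a new node in each link. The largest clique has size two. The original nodes remain linked and $\Delta=t-1$, so $\tau=t$ and $\kappa=\Theta(q^{n-t})$. Coding saves a factor of order $q^{t-2}$ over conditioning.

**Example 4: An alternating chain**

Let $n=2m\ge4$, with nodes $1,\dots,2m$. Each odd node has all earlier nodes as parents. Each even node has only its immediate predecessor as a parent.

The ancestral sets are the initial segments, and $g(G)=q$. The set $\{1,2,3,5,\dots,2m-1\}$ is a clique of size $m+1$. In any linked set, the last even member has at most one member before it and at most $m-1$ after it. A set with no even member has size at most $m$. Thus $\tau=m+1$, and

$$\kappa_0(G)=\Theta(q),\qquad\kappa(G)=q^{n/2-1+o(1)}.$$

For $n\ge6$, fix an exponent $a$ with $1<a<n/2-1$. For large $q$, the model with $\lfloor q^a\rfloor$ classes has no residual degrees of freedom. Yet its total variation distance from the farthest distribution tends to one.

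## 6 Conclusions

In this paper, we have determined how many latent classes a DAG of manifest links can replace, up to a polylogarithmic factor when the number of manifest variables is fixed. The saving is a flow capacity, and it is attained by using the syndrome of a linear network code as the class label. This extends star adjustment to linked children that have no outside parents. Full dimension follows a different formula and can occur much earlier.

We have not determined the exact polylogarithmic factor. Our lower bound in terms of capacity is also uninformative for general graphs with small fixed cardinalities and growing $n$. These two questions, and the case of children with outside parents, are not settled here.

## References

Ahlswede, R., Cai, N., Li, S.-Y. R. and Yeung, R. W. (2000). Network information flow. *IEEE Transactions on Information Theory*, 46(4).

Alexandr, Y., Coons, J. I. and Sturma, N. (2024). Mixtures of discrete decomposable graphical models. arXiv:2401.15950.

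Chen, Y., Hua, D. and Liu, F. Dominance of Bayesian networks and efficient learning of generalized latent class models.

Chor, B. and Goldreich, O. (1988). Unbiased bits from sources of weak randomness and probabilistic communication complexity. *SIAM Journal on Computing*, 17(2).

Effros, M., El Rouayheb, S. and Langberg, M. (2015). An equivalence between network coding and index coding. *IEEE Transactions on Information Theory*, 61(5).

El Rouayheb, S., Sprintson, A. and Georghiades, C. (2010). On the index coding problem and its relation to network coding and matroid theory. *IEEE Transactions on Information Theory*, 56(7).

Fellows, M. R., Hermelin, D., Rosamond, F. and Vialette, S. (2009). On the parameterized complexity of multiple-interval graph problems. *Theoretical Computer Science*, 410(1).

Geiger, D., Heckerman, D. and Meek, C. (1996). Asymptotic model selection for directed networks with hidden variables. *UAI-96*.

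Hagenaars, J. A. (1988). Latent structure models with direct effects between indicators: local dependence models. *Sociological Methods and Research*, 16, 379-405.

Kočka, T. and Zhang, N. L. (2002). Dimension correction for hierarchical latent class models. *UAI-02*. arXiv:1301.0578.

Koetter, R. and Médard, M. (2003). An algebraic approach to network coding. *IEEE/ACM Transactions on Networking*, 11(5).

Li, S.-Y. R., Yeung, R. W. and Cai, N. (2003). Linear network coding. *IEEE Transactions on Information Theory*, 49(2).

Meilă, M. and Jordan, M. I. (2000). Learning with mixtures of trees. *Journal of Machine Learning Research*, 1, 1-48.

Montúfar, G. (2013). Mixture decompositions of exponential families using a decomposition of their sample spaces. *Kybernetika*, 49(1). arXiv:1008.0204.

Rosset, D., Gisin, N. and Wolfe, E. (2018). Universal bound on the cardinality of local hidden variables in networks. *Quantum Information and Computation*, 18. arXiv:1709.00707.

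Thiesson, B., Meek, C., Chickering, D. M. and Heckerman, D. (1998). Learning mixtures of DAG models. *UAI-98*.

Zhang, N. L. (2004). Hierarchical latent class models for cluster analysis. *Journal of Machine Learning Research*, 5, 697-723.
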